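\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cs}{\textup{\textsc{cs}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Fb}{\bar F}

\begin{document}

\title{Stein's Paradox on the Line:\\ admissibility of e-confidence sets with a data-driven alpha}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence sets built from e-values keep a risk guarantee when the level $\alpha$ is chosen after seeing the data. We ask when such a system of sets can be made smaller without losing the guarantee. For a normal mean in $\R^d$ and translation-equivariant e-variables we give a complete answer. No improvement in volume exists if and only if the e-variable has mean one, its sets are balls around the observation, and the random walk with steps drawn from its implied alternative is recurrent. With a single $\alpha$ this is the classical dichotomy between $d\le 2$ and $d\ge 3$. With a data-driven $\alpha$, Stein's paradox appears already for one normal mean: heavy-tailed alternatives give intervals that can be shortened at every level and for every observation. Jeffreys' Cauchy prior lies exactly on the boundary, and its bivariate version is inadmissible. We determine, up to constants, how much risk can be saved on a ball of given radius. We also show that for $d\ge3$ the Savage--Dickey e-posterior is inadmissible for every proper prior.
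\end{abstract}

A statistician observes $Y\sim N(\theta,1)$ and publishes an interval $Y\pm w_\alpha$ for every $\alpha$, leaving the choice of $\alpha$ to her readers. Gr\"unwald \cite{G24} explains how she can do this safely. If a miss at level $\alpha$ costs $1/\alpha$ and the intervals come from an e-variable, then the expected cost, or \emph{Type-I risk}, is at most $1$, however $\alpha$ depends on $Y$. Suppose that her intervals use this risk budget in full. Could a colleague, with the same observation and the same guarantee, always publish shorter ones?

The admissibility theory of \cite{G24} does not decide this. It prefers one interval to another only when the first is contained in the second, so it cannot compare intervals with different centers. Classical theory suggests that the answer is no. For a fixed $\alpha$, the usual confidence ball for a normal mean in $\R^d$ can be improved when $d\ge3$ \cite{Brown66,Joshi67}, and cannot when $d\le2$ \cite{Joshi69}. We show that with a data-driven $\alpha$ the answer can be yes, even for $d=1$.

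\paragraph{Recurrence as a criterion for admissibility}
An e-variable $s(Y-\theta)$ with mean one is a likelihood ratio $q/\varphi$, where $\varphi$ is the standard normal density and $q=s\varphi$ is the \emph{implied alternative} \cite{Shafer21}. Suppose that $s$ increases with $|Y-\theta|$. Our main result, Theorem~\ref{thm:main}, says that its confidence sets are admissible in volume \emph{if and only if the random walk with step density $q$ is recurrent}. No moment or smoothness condition is needed. A fixed $\alpha$ gives $q$ Gaussian tails, so that only the dimension matters. An e-variable designed to do well at very small $\alpha$ gives $q$ heavy tails, and then the walk can be transient on the line. The intervals that come closest to the classical ones as $\alpha\to0$ are thus inadmissible (Corollary~\ref{cor:width}).

\paragraph{From Equivariance to Proper Priors}
Another standard construction \cite{G23} tests every $\theta$ against one fixed prior. In point estimation, a proper prior rules out the Stein effect. For e-confidence sets it does not: by Theorem~\ref{thm:sd}, this construction is inadmissible for every prior once $d\ge3$.

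\paragraph{Technical Contribution and Contents}
Section~\ref{sec:line} shows where the random walk comes from and gives a short, explicit improvement for $d=1$. Section~\ref{sec:math} states the classification, together with Theorem~\ref{thm:size}: the risk that can be saved on a ball is of the order of the reciprocal of the expected number of visits of the walk to that ball. Section~\ref{sec:sd} treats fixed priors. Section~\ref{sec:art} reviews earlier work, and Section~\ref{sec:disc} concludes. The longer proofs are in the Supporting Information Appendix (SI).

\paragraph{A Caveat}
We work at a fixed sample size and do not claim that the improved sets are valid under optional stopping. Also, the effect in dimensions one and two requires that arbitrarily small $\alpha$ be permitted, as they are in \cite{G24}. If $\alpha$ is bounded away from zero, Theorem~\ref{thm:main} gives back the classical dichotomy.

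\section{Moving Intervals to Move Risk}\label{sec:line}

\subsection{Thresholds instead of Levels}
Throughout, $Y\sim N(\theta,I_d)$ and $Z\sim N(0,I_d)$. We write $\Fb(w)=P(|Z|>w)$, $\chi=-\Fb'$, and $\ball_r$ for the closed ball of radius $r$ around $0$. A radial function and its profile are denoted by the same letter. Both $\chi$ and $\Fb$ are log-concave on $[0,\infty)$, and $\Fb(w)\sim\chi(w)/w$ as $w\to\infty$.

Let $s\ge0$ be nondecreasing with $\E[s(|Z|)]=1$, and let $S_\theta(y)=s(|y-\theta|)$. The e-confidence set for a miss that costs $b=1/\alpha$ is the ball $\{\theta:S_\theta(y)<b\}$. After a change on a null set, $s$ is left-continuous with $s(0)=0$. The measure $\Fb(w)\,ds(w)$ on $[0,\infty)$ then has mass $\E[s(|Z|)]=1$. Let $W$ be a random \emph{threshold} with this law, so that
\begin{equation}\label{eq:mix}
s(r)=\E\left[\frac{\one_{r>W}}{\Fb(W)}\right].
\end{equation}
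In words, $S_\theta$ is a mixture of Neyman--Pearson e-variables, and the law of $W$ records how the risk budget is divided among the radii.

Now take $d=1$. Shifting an interval of half-width $w$ gives coverage to the parameter at one end and takes it from the parameter at the other. It therefore moves risk over a distance $2w$. To lower the risk at \emph{all} $\theta$, we must move it to infinity. This suggests looking at the random walk with steps $\pm2W$.

\subsection{Long Jumps drain the Risk}

\begin{proposition}\label{prop:line}
Let $d=1$ and let $h>0$ be continuously differentiable with $|h'|\le h/4$. There is a Borel function $T_\theta(y)\ge0$ such that, for all $y$ and $b$, the set $\{\theta:T_\theta(y)<b\}$ is an interval of the same length as $\{\theta:S_\theta(y)<b\}$, and
\[
\E_\theta[T_\theta]\le\frac{\E[h(\theta+2W)+h(\theta-2W)]}{2h(\theta)}\qquad\text{for all }\theta.
\]
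\end{proposition}

\begin{proof}
Let $\psi=\log h$ and let $M=\Fb/\chi$ be the Mills ratio. It satisfies $0<M\le\sqrt{\pi/2}$ and $|M'(w)|=1-wM(w)\le1/(1+w^2)$. We replace $[y-w,y+w]$ by $[c-w,c+w]$, where $c$ solves
\[
c-M(w)\bigl(\psi(c+w)-\psi(c-w)\bigr)=y .
\]
The left side has derivative at least $1-M/2>1/3$ in $c$, so there is exactly one solution. Substituting $c=\theta\pm w$ shows that the new interval contains $\theta$ if and only if $-r_-(w)\le y-\theta\le r_+(w)$, where
\[
r_\pm(w)=w-M(w)\bigl(\psi(\theta\pm2w)-\psi(\theta)\bigr).
\]
We have $r_\pm(0)=0$ and $r_\pm'\ge1-M/2-w/(2+2w^2)>1/10$. Hence the new intervals are nested. Let $\omega(y,\theta)$ be the least $w$ whose interval contains $\theta$, and put $T_\theta(y)=s(\omega(y,\theta))$. This leaves all lengths unchanged. By \eqref{eq:mix},
\[
\E_\theta[T_\theta]=\E\left[\frac{\Fb(r_+(W))+\Fb(r_-(W))}{2\Fb(W)}\right].
\]
Finally, $\log\Fb$ is concave with derivative $-1/M$, so $\Fb(r_\pm(w))\le\Fb(w)\,h(\theta\pm2w)/h(\theta)$.
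\end{proof}

\begin{example}\label{ex:line}
Suppose that the walk $\Sigma_n$ with steps $\pm2W$, started at $0$, is transient. Put $k(x)=\exp(-\sqrt{1+x^2}/4)$ and $h(\theta)=\sum_{n\ge0}\E[k(\theta+\Sigma_n)]$. The sum is finite by Lemma~\ref{lem:rw}(i) in the SI, and $|h'|\le h/4$ because $|k'|\le k/4$. One step of the walk removes the term $n=0$, so
\[
\E_\theta[T_\theta]\le1-k(\theta)/h(\theta)<1\qquad\text{for all }\theta.
\]
The saving need not be small. If $W$ has no atoms and we replace it by $\lambda W$ in \eqref{eq:mix}, then $h\to k$ as $\lambda\to\infty$, by dominated convergence. The risk at any fixed $\theta$ then tends to $0$, while the symmetric intervals of the same lengths have risk $1$.
\end{example}

\section{Mathematical Formalization and Results}\label{sec:math}

\subsection{Type-I Risk Safety and Volume}
Fix a nonempty set $\cB\subseteq(0,\infty)$ of possible costs $b=1/\alpha$. Following \cite{G24}, a rule that reports a set $\delta_b(y)\subseteq\R^d$ for each $b\in\cB$ is \emph{Type-I risk safe} if
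\begin{equation}\label{eq:safe}
\E_\theta\Bigl[\,\sup_{b\in\cB}\,b\cdot\one_{\theta\notin\delta_b(Y)}\Bigr]\le1\qquad\text{for all }\theta.
\end{equation}
We require the supremum to be Borel in $(\theta,y)$. An \emph{e-collection} is a Borel function $(\theta,y)\mapsto T_\theta(y)\in[0,\infty]$ with $\E_\theta[T_\theta]\le1$ for all $\theta$. Its reciprocal is the \emph{e-posterior}, and its confidence sets are
\[
\cs^T_b(y)=\{\theta:T_\theta(y)<b\}.
\]
These sets satisfy \eqref{eq:safe}. Conversely, for any safe rule the supremum in \eqref{eq:safe} is an e-collection whose sets are contained in those of the rule. So we lose nothing by comparing e-collections only.

\begin{definition}
An e-collection $T$ is \emph{no wider} than $S$ if
\[
\E_\theta[\vol\cs^T_b(Y)]\le\E_\theta[\vol\cs^S_b(Y)]\qquad\text{for all $\theta\in\R^d$ and $b\in\cB$}.
\]
We call $S$ \emph{volume-admissible} if equality holds throughout for every such $T$.
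\end{definition}

\begin{definition}\label{def:equi}
An \emph{equivariant} e-collection has the form $S_\theta(y)=s(y-\theta)$, where $s$ takes its values in $\cB\cup\{0\}$, is not almost everywhere constant, and has $v(b):=\vol\{s<b\}<\infty$ for all $b\in\cB$. It is \emph{sharp} if $\E[s(Z)]=1$. It is \emph{spherical} if $s(z)$ is almost everywhere equal to a nondecreasing function of $|z|$.
\end{definition}

The condition on the values of $s$ is the richness condition of \cite{G24}. It is automatic for $\cB=(0,\infty)$ and finite $s$. For $\cB=[1,\infty)$ or finite $\cB$ it is achieved by rounding $s$ down, which changes no confidence set.

\subsection{Admissibility}
For a sharp $S$, let $X_1,X_2,\dots$ be independent with density $q=s\varphi$. The expected number of visits of the resulting \emph{$q$-walk} to $\ball_r$ is
\[
G(r)=\sum_{n\ge0}P(|X_1+\dots+X_n|\le r).
\]
The walk is recurrent if $G(1)=\infty$ and transient otherwise.

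\paragraph{Main Result}
In the following theorem the competitors are arbitrary e-collections. They need not be equivariant, and their sets may have any shape.

\begin{theorem}\label{thm:main}
An equivariant e-collection $S$ is volume-admissible if and only if it is sharp, it is spherical, and its $q$-walk is recurrent. Moreover, for sharp and spherical $S$:
\begin{enumerate}
\item If the walk is recurrent, every e-collection no wider than $S$ equals $S$ for almost all $(\theta,y)$.
\item If the walk is transient, there is an e-collection $T$ with $\E_\theta[T_\theta]<1$ for all $\theta$ and
\[
\vol\cs_b^T(y)\le v(b)\qquad\text{for all $y\in\R^d$ and $b\in\cB$},
\]
with strict inequality whenever $v(b)>0$. Its sets are star-shaped about $y$, and so are intervals when $d=1$.
\end{enumerate}
\end{theorem}

Part 1 excludes improvements in expected volume at fixed $b$, while Part 2 gives an improvement at every $y$. The criterion is therefore the same if volumes are compared pointwise, or in expectation under all data-dependent choices of $b$. The next theorem gives the size of the effect.

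\begin{theorem}\label{thm:size}
Let $S$ be equivariant, sharp and spherical. There are constants $c,C>0$, depending only on $d$ and $s$, such that for all $r\ge1$:
\begin{enumerate}
\item Every e-collection $T$ that is no wider than $S$ satisfies
\[
\frac1{\vol\ball_r}\int_{\ball_r}\bigl(1-\E_\theta[T_\theta]\bigr)\,d\theta\le\frac C{G(r)} .
\]
\item If the walk is transient, the e-collection in Part 2 of Theorem~\ref{thm:main} can be chosen so that $1-\E_\theta[T_\theta]\ge c/G(r)$ for all $\theta\in\ball_r$.
\end{enumerate}
\end{theorem}

In examples, $G$ can be read off from the tails of $q$. We write $\asymp$ for equality up to constant factors.

\begin{corollary}\label{cor:tail}
Let $S$ be equivariant, sharp and spherical. If $d\ge3$, it is not volume-admissible. If $d\le2$ and $q$ has finite variance, it is volume-admissible. If $q(z)\asymp|z|^{-d-a}$ as $|z|\to\infty$, with $a>0$, then
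\[
S\text{ is volume-admissible}\iff d\le\min(a,2),
\]
and for $a<\min(d,2)$ the saving $1/G(r)$ in Theorem~\ref{thm:size} is of order $r^{-a}$.
\end{corollary}

For $\cB=\{1/\alpha\}$ we recover the theorems of Brown and Joshi. From here on in the main text, $\cB=(0,\infty)$.

\begin{example}[Bayes factors]\label{ex:bf}
Let $\Pi$ be a spherically symmetric prior for the departure from the tested value, other than the point mass at $0$. The Bayes factor
\[
s(z)=\frac{(\Pi*\varphi)(z)}{\varphi(z)}=\int e^{-|\mu|^2/2}\cosh(\mu\cdot z)\,\Pi(d\mu)
\]
is sharp and spherical, with $q=\Pi*\varphi$. The running example of \cite{G24} has $d=1$ and a two-point prior, so it is volume-admissible. A Student prior with $a$ degrees of freedom gives $q(z)\asymp|z|^{-d-a}$. On the line, Jeffreys' Cauchy prior \cite{Jeffreys61} is thus admissible, and every Student prior with fewer degrees of freedom is not. In the plane, the Cauchy prior of Zellner and Siow \cite{ZS80} is already inadmissible.
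\end{example}

\begin{example}[Calibrated p-values]\label{ex:cal}
For $\kappa>0$, apply the calibrator \cite{VW21}
\[
p\mapsto\frac{\kappa(1+\kappa)^\kappa}{p\,(\log(1/p))^{1+\kappa}}\,\one_{p\le e^{-1-\kappa}}
\]
to the usual p-value $\Fb(|Y-\theta|)$. All these functions are admissible as calibrators \cite[Proposition 2.1]{VW21}. Here $q(z)\asymp|z|^{-d-2\kappa}$. The confidence sets are therefore volume-admissible exactly when $d=1$ and $\kappa\ge1/2$, or $d=2$ and $\kappa\ge1$.
\end{example}

The criterion can also be expressed directly in terms of width. Let $w_\alpha$ be the radius of $\cs^S_{1/\alpha}$ and $z_\alpha=\Fb^{-1}(\alpha)$ the classical radius. For small $\alpha$, define $c_\alpha$ by
\[
w_\alpha=z_\alpha+c_\alpha\,\frac{\log z_\alpha}{z_\alpha}.
\]

\begin{corollary}\label{cor:width}
Let $d\le2$ and let $S$ be equivariant, sharp and spherical. Then $S$ is volume-admissible if $\liminf_{\alpha\to0}c_\alpha>d+2$, and it is not if $\limsup_{\alpha\to0}c_\alpha<d+2$. Every number greater than $2$ is the limit of $c_\alpha$ for some such $S$.
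\end{corollary}

On the line, then, safety allows every limit above $2$, but admissibility requires a limit of at least $3$.

\section{Proper Priors and the Savage--Dickey E-Posterior}\label{sec:sd}
In Example~\ref{ex:bf} the prior moves with the tested value. The Savage--Dickey e-posterior of \cite{G23} keeps one probability distribution $\Pi$ fixed and uses
\[
S^{\Pi}_\theta(y)=\frac{(\Pi*\varphi)(y)}{\varphi(y-\theta)} .
\]
Its confidence sets are balls around $y$ with a data-dependent radius. For $d=1$ they are known as support intervals \cite{PLW24}. For each $\theta$, this e-variable maximizes the expected logarithm under the marginal $\Pi*\varphi$, so one might expect the collection to be admissible.

\begin{theorem}\label{thm:sd}
\begin{enumerate}
\item If $d\ge3$, then $S^\Pi$ is not volume-admissible for any $\Pi$. Its balls can be recentered, keeping every radius, so that the Type-I risk is below $1$ at every $\theta$.
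\item If $d\le2$ and $\Pi$ has a finite fourth moment, then every e-collection no wider than $S^\Pi$ equals $S^\Pi$ almost everywhere. In particular, $S^\Pi$ is volume-admissible.
\end{enumerate}
\end{theorem}

So with a normal prior, the Savage--Dickey e-posterior is volume-admissible if and only if $d\le2$.

\section{State of the Art}\label{sec:art}
Confidence sets based on e-values are studied in \cite{XWR,G23,G24}, and asymptotic post-hoc versions in \cite{CGJRW}. The admissibility theorem of \cite{G24} works one parameter value at a time. Chugg, Lardy, Ramdas and Gr\"unwald \cite{CLRG} develop a more demanding notion, based on expected Type-II loss, mainly for tests of point hypotheses. Koning and van Meer \cite{KvM} derive e-value-based prediction sets that maximize one integrated utility. The Stein effect arises from trading risk \emph{between} parameter values under a volume constraint at \emph{every} level. To our knowledge this has not been considered for e-confidence sets.

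\paragraph{Classical Admissibility}
For fixed $\alpha$, Stein \cite{Stein62} suggested recentering the usual ball, Brown \cite{Brown66} and Joshi \cite{Joshi67} proved its inadmissibility for $d\ge3$, and Joshi \cite{Joshi69} proved its admissibility in expected volume for $d\le2$. See \cite{CH12} for a survey. The closest precedents for the role of tails are the admissibility theorems of Brown \cite{Brown66} and Brown and Fox \cite{BF74a,BF74b} for invariant procedures in one and two dimensions. They assume moment conditions, and Perng \cite{Perng70} showed by example that such conditions cannot simply be dropped. In our problem $s$ plays the role of the loss. The noise is Gaussian, the heavy tails come from the freedom to choose $\alpha$, and the condition is necessary as well as sufficient. It covers, for instance, the Cauchy case, in which $q$ has no mean.

\paragraph{Admissibility and Recurrence}
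The idea of linking the two is due to Brown \cite{Brown71}, who used a diffusion for point estimation. Eaton \cite{Eaton92} obtained a sufficient condition for admissibility from a symmetric Markov chain. Our admissibility proofs use Blyth's method \cite{Blyth51} and, like those papers, bound a Bayes risk difference by a Dirichlet form. Improvement through superharmonic functions goes back to Stein \cite{Stein81}. What has to be added here is control of all levels simultaneously. The competing sets must stay nested, and the estimate at radius $w$ must be uniform relative to the tiny probability $\Fb(w)$.

\section{Discussion, Future Work, Conclusion}\label{sec:disc}

\paragraph{Choosing an E-Variable}
A heavy-tailed alternative is attractive because it turns extreme data into strong evidence. Theorem~\ref{thm:main} says how far this can be taken before symmetric sets become wasteful. Among power laws, the limit is $|z|^{-2}$ on the line and $|z|^{-4}$ in the plane. Beyond it, one must give up either equivariance or admissibility. As in the classical paradox, the gain is local: $G(r)\to\infty$, so by Theorem~\ref{thm:size} no fixed amount of risk can be saved at all $\theta$.

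\paragraph{Open Problems}
We have not classified non-equivariant e-collections, and Theorem~\ref{thm:sd} leaves out heavy-tailed fixed priors for $d\le2$. We also do not know whether the improved sets can be chosen both admissible and explicit, or whether a version of the effect survives optional stopping.

\paragraph{Conclusion}
With a fixed $\alpha$, admissibility of the usual confidence ball depends on the dimension alone. With a data-driven $\alpha$, it also depends on how the risk budget is spread over the levels. The $q$-walk accounts for both.

\newpage
\appendix
\section*{\huge Supporting Information Appendix}

\section{Supporting Information for Section~\ref{sec:math}}
We first compare the $q$-walk with two auxiliary walks (Section~\ref{app:walk}). We then prove Part 2 of Theorems~\ref{thm:main} and~\ref{thm:size} (Section~\ref{app:trans}), Part 1 of both (Section~\ref{app:rec}), and the remaining claims (Section~\ref{app:rest}).

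Until Section~\ref{app:rest}, $S$ is sharp and spherical, and its profile is given by \eqref{eq:mix}. Since $s$ is not almost everywhere constant, $P(W>0)>0$. Constants implied by $\lesssim$ and $\asymp$ depend only on $d$ and $s$ unless stated otherwise. The vectors $U,V$ are uniform on the unit sphere (which is $\{-1,1\}$ if $d=1$), independent of each other and of everything else. We let $K$ be the probability density proportional to $e^{-|x|}$. It satisfies
\begin{equation}\label{eq:K}
e^{-|z|}K(x)\le K(x+z)\le e^{|z|}K(x),
\end{equation}
and so does its convolution with any nonnegative function.

\subsection{Preparing the Proofs: Three Random Walks}\label{app:walk}
For a symmetric random vector $X$, let $\Sigma_n$ be the walk with steps distributed as $X$, and put
\[
\Psi_X(\xi)=\E[1-\cos(\xi\cdot X)],\qquad G_X(x,r)=\sum_{n\ge0}P(|x+\Sigma_n|\le r),\qquad G_X(r)=G_X(0,r).
\]
The following facts are standard. Part (ii) is the Chung--Fuchs criterion \cite{CF51} in quantitative form.

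\begin{lemma}\label{lem:rw}
\begin{enumerate}
\item[(i)] $G_X(x,r)\le G_X(2r)\le C_d\,G_X(r)$ for all $x$ and $r>0$.
\item[(ii)] $G_X(r)\asymp r^d\int_{|\xi|\le1/r}d\xi/\Psi_X(\xi)$, with constants depending only on $d$.
\item[(iii)] If $X$ is spherically symmetric and not almost surely $0$, then $\Psi_X(\xi)\ge c|\xi|^2$ near $0$ for some $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first inequality in (i), apply the strong Markov property at the first visit to the ball. For the second, cover $\ball_{2r}$ by $C_d$ balls of radius $r/2$ and apply the first.

For (ii), Fourier inversion gives, for even Schwartz functions $f$ and $0<t<1$,
\[
\sum_{n\ge0}t^n\,\E[f(\Sigma_n/r)]=\frac{r^d}{(2\pi)^d}\int\frac{\hat f(r\xi)}{1-t+t\Psi_X(\xi)}\,d\xi .
\]
Let $\gamma$ be a smooth even probability density supported in $\ball_{1/2}$. Then $\gamma*\gamma$ is nonnegative and supported in $\ball_1$. Its transform $\hat\gamma^2$ is nonnegative and bounded away from $0$ on $\ball_1$. Take $f=\gamma*\gamma$ and then $f=\hat\gamma^2$, and let $t\uparrow1$.

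For (iii), choose $R$ with $P(0<|X|\le R)>0$ and use $1-\cos x\ge x^2/4$ for $|x|\le1$.
\end{proof}

Put
\[
m(w)=\frac w{1+w^2},\qquad\beta(w)=\frac{\chi(w)m(w)}{\Fb(w)} .
\]
The function $\beta$ is continuous, is positive for $w>0$, and tends to $1$ at infinity. Let $W'$ have the law of $W$ reweighted by $\beta/\E[\beta(W)]$. We write $\Psi,G$ for the $q$-walk, $\Psi_0,G_0$ for the steps $W(V-U)$, and $\Psi_1,G_1$ for the steps $X'=W'(V-U)$. With $j(x)=\E[\cos(x\cdot U)]$,
\[
\Psi_0(\xi)=\E[1-j(W\xi)^2],\qquad\Psi_1(\xi)=\E[1-j(W'\xi)^2].
\]
For $d=1$ we have $1-j(x)^2=(1-j(2x))/2$. For $d\ge2$ we have $|j|<1$ away from $0$, $j\to0$ at infinity, and $1-j(x)\sim|x|^2/(2d)$ at $0$. Hence
\begin{equation}\label{eq:j}
1-j(x)^2\asymp1-j(2x)\ \text{ for all }d,\qquad 1-j(x)^2\asymp\min(1,|x|^2)\ \text{ for }d\ge2 .
\end{equation}

\begin{lemma}\label{lem:compare}
There is $r_0\ge1$ such that $\Psi_0(\xi)\asymp\Psi_1(\xi)\asymp\Psi(2\xi)\gtrsim|\xi|^2$ for $|\xi|\le1/r_0$. Consequently $G_0(r)\asymp G_1(r)\asymp G(r)$ for $r\ge1$.
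\end{lemma}

\begin{proof}
All three functions are $\gtrsim|\xi|^2$ near $0$ by Lemma~\ref{lem:rw}(iii). So it suffices to compare them up to an additive $O(|\xi|^2)$. The weight $\beta$ is bounded, and is bounded away from $0$ on $[1,\infty)$, while thresholds below $1$ contribute $O(|\xi|^2)$. This compares $\Psi_0$ with $\Psi_1$.

Given $W=w$, let $R$ have the law of $|Z|$ conditioned on $|Z|>w$. By \eqref{eq:mix}, $RU$ has density $q$, so $\Psi(\xi)=\E[1-j(R\xi)]$. Log-concavity gives $\Fb(w+x)\le\Fb(w)\Fb(x)$ for $x\ge0$, and hence $\E[(R-W)^2]\le d$. The function $r\mapsto\sqrt{2-2j(r\xi)}=\|1-e^{ir\xi\cdot U}\|_{L^2}$ is $|\xi|$-Lipschitz. Together with \eqref{eq:j}, this gives $\Psi(2\xi)\lesssim\Psi_0(\xi)+|\xi|^2$ and $\Psi_0(\xi)\lesssim\Psi(2\xi)+|\xi|^2$.

The last claim follows from Lemma~\ref{lem:rw}(i) and (ii).
\end{proof}

\subsection{The Transient Case: Part 2 of Theorems~\ref{thm:main} and~\ref{thm:size}}\label{app:trans}
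In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $d$.

\paragraph{Step 1: deforming the balls}
Let $g:\R^d\to[0,\varepsilon]$ be Borel and let $0<\eta\le\varepsilon$. All three will be chosen in Step 3. For $w\ge0$ and unit vectors $u$, define
\begin{align*}
D_{w,u}(x)&=g(x+wu)-\E[g(x+wV)],&\zeta(y,w)&=\eta\,e^{-|y|-w},\\
\Delta(y,w,u)&=(K*D_{w,u})(y)-\zeta(y,w),&\rho(y,w,u)&=w\Bigl(1+\frac{d\,\Delta(y,w,u)}{1+w^2}\Bigr)^{1/d}.
\end{align*}
The function $K*g$ is continuously differentiable with $|\nabla(K*g)|\le\varepsilon$. So $|\Delta|\le2\varepsilon$, and $\Delta$ is $3\varepsilon$-Lipschitz in $y$ and in $w$. It follows that $\partial_w\rho=1+O(\varepsilon)$ and that $\rho$ is $O(\varepsilon)$-Lipschitz in $y$. We take $\varepsilon$ so small, depending only on $d$, that $\partial_w\rho\ge1/2$, that $\rho$ is $\frac12$-Lipschitz in $y$, and that
\begin{equation}\label{eq:rho}
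\rho-w=m(w)\bigl(\Delta+O(\Delta^2)\bigr),\qquad|\rho-w|\le2m(w)|\Delta|\le m(w)/2 .
\end{equation}

For $\theta=y+ru$ with $r\ge0$, let $\omega(y,\theta)$ be the unique $w$ with $\rho(y,w,u)=r$. Put $T_\theta(y)=s(\omega(y,\theta))$, which is Borel because $\omega$ is continuous. The set $\{\theta:\omega(y,\theta)\le w\}$ is star-shaped about $y$ with radial function $\rho(y,w,\cdot)$. Since $\E[\Delta(y,w,U)]=-\zeta(y,w)$, its volume is
\[
\vol(\ball_1)\,\E[\rho(y,w,U)^d]=\vol(\ball_w)\Bigl(1-\frac{d\,\zeta(y,w)}{1+w^2}\Bigr).
\]
This is less than $\vol\ball_w$ for $w>0$. As $s$ is nondecreasing, the claims about the shape and volume of $\cs^T_b(y)$ follow.

\paragraph{Step 2: the probability of a miss}
Fix $\theta$, $w>0$ and $u$, and write $m=m(w)\le1/2$. The function $r\mapsto r-\rho(\theta-ru,w,u)$ is continuous, is negative at $0$, and increases with slope at least $1/2$. Let $r_*(u)$ be its zero. Writing $Y=\theta-|Z|U$, we get
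\[
P_\theta(\omega(Y,\theta)>w)=\E[\Fb(r_*(U))].
\]
Let $\Delta_0$ and $\Delta_*$ be the values of $\Delta(\cdot,w,u)$ at $y_0=\theta-wu$ and at $\theta-r_*u$. Put
\[
N=(K*|D_{w,u}|)(y_0)+\zeta(y_0,w)\ \ge|\Delta_0| .
\]
By \eqref{eq:rho}, $|r_*-w|\le1/4$. So \eqref{eq:K} gives $|\Delta_*-\Delta_0|\le2|r_*-w|N$. Hence $|\Delta_*|\le2N$, then $|r_*-w|\le4mN$ by \eqref{eq:rho}, and then $|\Delta_*-\Delta_0|\le4N^2$. Thus
\[
r_*-w=m\bigl(\Delta_0+O(N^2)\bigr).
\]
For $|r-w|\le m/2$ we have $|(\log\chi)'(r)|\le(d-1)/r+r\le C/m$, because $1/m=w+1/w$. So $|\chi'(r)|\le C\chi(w)/m$ on this interval. Taylor's theorem now gives, uniformly in $w$,
\begin{equation}\label{eq:miss}
\frac{\Fb(r_*)-\Fb(w)}{\Fb(w)}\le\beta(w)\bigl(-\Delta_0+CN^2\bigr).
\end{equation}
For $w=0$, the probability of a miss is $1=\Fb(0)$ and $\beta(0)=0$, so this threshold contributes nothing.

We next average \eqref{eq:miss} over $U$ and $W$. Note that $\zeta(y_0,w)\le\eta e^{-|\theta|}$, that $N^2\le2(K*D_{w,u}^2)(y_0)+2\zeta(y_0,w)^2$, and that
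\[
D_{w,u}(x-wu)=\E[g(x)-g(x+w(V-u))].
\]
By \eqref{eq:mix} and Jensen's inequality, therefore,
\begin{equation}\label{eq:risk}
\E_\theta[T_\theta]-1\le\E[\beta(W)]\,\bigl((K*H)(\theta)+C\eta e^{-|\theta|}\bigr),
\end{equation}
where $H(x)=\E[g(x+X')-g(x)]+C\,\E[(g(x+X')-g(x))^2]$.

\paragraph{Step 3: choosing $g$}
Fix $r\ge1$. If the $q$-walk is transient, then $G_1(2r)\asymp G(r)<\infty$ by Lemmas~\ref{lem:rw} and~\ref{lem:compare}. The function $f(x)=G_1(x,r)/G_1(2r)$ takes values in $[0,1]$. Its increment $I=f(x+X')-f(x)$ has $\E[I]=-\one_{\ball_r}(x)/G_1(2r)$.

Put $g=\varepsilon(f-f^2/4)$, where in addition $\varepsilon\le1/(4C)$. Then
\[
g(x+X')-g(x)=\varepsilon\bigl((1-f(x)/2)\,I-I^2/4\bigr),\qquad|g(x+X')-g(x)|\le\varepsilon|I| .
\]
The term $-\varepsilon I^2/4$ absorbs the quadratic part of $H$, so $H\le-\varepsilon\one_{\ball_r}/(2G_1(2r))$.

We have $(K*\one_{\ball_r})(\theta)\ge e^{-|\theta|}/C$ everywhere. So for small enough $\eta$, \eqref{eq:risk} gives
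\[
\E_\theta[T_\theta]\le1-\frac{\varepsilon\,\E[\beta(W)]}{4G_1(2r)}\,(K*\one_{\ball_r})(\theta)<1 .
\]
Each $\theta\in\ball_r$ lies in a unit ball contained in $\ball_r$, so $K*\one_{\ball_r}\ge1/C$ on $\ball_r$. This proves Part 2 of both theorems.\qed

\subsection{The Bound on the Saving: Part 1 of Theorems~\ref{thm:main} and~\ref{thm:size}}\label{app:rec}
By a \emph{cutoff} we mean a function $h:\R^d\to[0,1]$ that is continuous or radially nonincreasing, with $h$ and its weak gradient in $L^2$. Put $h_w(y)=\inf_{|u|=1}h(y+wu)$ and
\[
\cE(h)=\int|\nabla h|^2+\E\int\bigl(h(y+WU)-h_W(y)\bigr)^2dy .
\]

\begin{lemma}\label{lem:cutoff}
For $r\ge r_0$, the infimum of $\cE(h)$ over cutoffs with $h=1$ on $\ball_r$ is $\lesssim r^d/G(r)$. In particular, it is $0$ if the $q$-walk is recurrent.
\end{lemma}

\begin{proof}
For $\lambda>0$, put
\[
I_\lambda=\int_{|\xi|\le1/r}\frac{d\xi}{\lambda+\Psi_0(\xi)},\qquad f(x)=\frac2{I_\lambda}\int_{|\xi|\le1/r}\frac{\cos(x\cdot\xi)}{\lambda+\Psi_0(\xi)}\,d\xi .
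\]
Then $f$ is smooth and square integrable, and $f\ge2\cos1>1$ on $\ball_r$. If $d=1$, let $X=2WU$. If $d\ge2$, let $X$ be uniform on $\ball_{4W}$ given $W$. In both cases $\Psi_X\lesssim\Psi_0$ by \eqref{eq:j}. Plancherel's theorem and Lemma~\ref{lem:compare} give
\begin{equation}\label{eq:energy}
\int|\nabla f|^2+\E\int\bigl(f(x+X)-f(x)\bigr)^2dx\lesssim\frac1{I_\lambda^2}\int_{|\xi|\le1/r}\frac{\Psi_0}{(\lambda+\Psi_0)^2}\le\frac1{I_\lambda}.
\end{equation}
Replacing $f$ by $\min(1,|f|)$ does not increase the left side.

If $d=1$, let $h=\min(1,|f|)$. Then $\E[(h(y+wU)-h_w(y))^2]=\frac12(h(y+w)-h(y-w))^2$, so $\cE(h)\lesssim1/I_\lambda$.

If $d\ge2$, let $h$ be the symmetric decreasing rearrangement of $\min(1,|f|)$, so that $h=1$ on $\ball_r$. Rearrangement of a nonnegative function $F$ preserves $\int F^2$, does not increase $\int|\nabla F|^2$, and does not decrease $\iint F(x)F(x')\one_{|x-x'|\le4w}\,dx\,dx'$ \cite[Lemma 7.17 and Theorem 3.7]{LL01}. So $h$ also obeys the bound \eqref{eq:energy}. For $x=y+wu\ne0$ and any $z$ with $z\cdot x\ge2w|x|$, radial monotonicity gives
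\[
0\le h(x)-h_w(y)\le h(x)-h(|x|+2w)\le h(x)-h(x+z).
\]
Such $z$ fill a fixed positive fraction of $\ball_{4w}$. Hence again $\cE(h)\lesssim1/I_\lambda$.

Finally, $\lim_{\lambda\downarrow0}I_\lambda\asymp G(r)/r^d$ by Lemmas~\ref{lem:rw} and~\ref{lem:compare}.
\end{proof}

\paragraph{Step 1: a Lagrangian at each level}
Let $T$ be no wider than $S$. For $t>0$, let $w(t)=\sup\{r:s(r)\le t\}\in[0,\infty]$. Then $ds$ is the image under $w(\cdot)$ of Lebesgue measure on $\{t:w(t)<\infty\}$.

Suppose $w(t)<\infty$. For the version of $s$ in Definition~\ref{def:equi}, the sets $\{s<b\}$ with $b\in\cB$ and $b>t$ are nested, have finite volume, and intersect in $\{s\le t\}$. Therefore
\begin{equation}\label{eq:vol}
\E_\theta[\vol\{\theta':T_{\theta'}(Y)\le t\}]\le\inf_{b\in\cB,\,b>t}v(b)=\vol\ball_{w(t)}\qquad\text{for all }\theta .
\end{equation}

Fix a nonzero cutoff $h$. Put $k=\varphi*K$, $w_0=d+3$, and
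\[
\pi=k*h^2,\qquad\mu_w=\begin{cases}\pi,&w<w_0,\\ k*h_w^2,&w_0\le w<\infty.\end{cases}
\]
The function $\pi$ serves as a prior, and $\mu_w\varphi(w)$ as a Lagrange multiplier for \eqref{eq:vol}. Both are integrable, and $\log\pi$ is $1$-Lipschitz by \eqref{eq:K}. On pairs $(y,z)\in\R^d\times\R^d$, define
\[
\Lambda_w(y,z)=\pi(y+z)\varphi(z)-\mu_w(y)\varphi(w),\qquad\cS_w=\{|z|\le w\},\qquad\cD_t=\{T_{y+z}(y)\le t\},
\]
omitting the second term of $\Lambda_w$ if $w=\infty$.

Let $w=w(t)$. If $w<\infty$, then $\mu_w$ is the convolution of $\varphi$ with a nonnegative integrable function. Integrating \eqref{eq:vol} against that function gives $\iint_{\cD_t}\mu_w(y)\le\iint_{\cS_w}\mu_w(y)<\infty$. So for every $t$,
\begin{align*}
\int\pi(\theta)\bigl(P_\theta(T_\theta\le t)-P_\theta(S_\theta\le t)\bigr)d\theta
&\le\iint_{\cD_t}\Lambda_w-\iint_{\cS_w}\Lambda_w\\
&=J_w-\iint_{\cD_t\triangle\{\Lambda_w>0\}}|\Lambda_w|,
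\end{align*}
where $J_w=\iint_{\cS_w\triangle\{\Lambda_w>0\}}|\Lambda_w|$, and $J_\infty=0$. Integrating over $t$, we obtain
\begin{equation}\label{eq:blyth}
\int\pi(\theta)\bigl(1-\E_\theta[T_\theta]\bigr)d\theta+\int_0^\infty\!\!\iint_{\cD_t\triangle\{\Lambda_{w(t)}>0\}}|\Lambda_{w(t)}|\;dt\ \le\ \E\left[\frac{J_W}{\Fb(W)}\right].
\end{equation}
Both terms on the left are nonnegative. The next two steps show that the right side is $\lesssim\cE(h)$.

\paragraph{Step 2: large radii}
Let $w_0\le w<\infty$. Fix $y$ and a unit vector $u$, and write $A=\pi(y+wu)$ and $\mu=\mu_w(y)$. Since $h_w\le h(\cdot+wu)$, we have $\mu\le A$. Minkowski's inequality gives
\begin{equation}\label{eq:mink}
(\sqrt A-\sqrt\mu)^2\le\bigl(k*(h(\cdot+wu)-h_w)^2\bigr)(y).
\end{equation}
For $0\le r<w$,
\[
\pi(y+ru)\varphi(r)\ge A\varphi(w)\,e^{(w-r)((w+r)/2-1)}>\mu\varphi(w).
\]
So the inside of the ball contributes nothing to $J_w$.

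For $r=w+x>w$, we have $\pi(y+ru)\varphi(r)\le A\varphi(w)e^{-(w-1)x}$ and $r^{d-1}\le w^{d-1}e^x$. Put $L=\log(A/\mu)\in[0,\infty]$. Since $w-2\ge w/2$,
\begin{align*}
\int_w^\infty\bigl(\Lambda_w(y,ru)\bigr)_+\,r^{d-1}dr
&\le w^{d-1}\varphi(w)(A-\mu)\int_0^{L/(w-1)}e^{-(w-2)x}dx\\
&\le2w^{d-2}\varphi(w)(A-\mu)\min(1,L)\ \lesssim\ \Fb(w)\,(\sqrt A-\sqrt\mu)^2 .
\end{align*}
The last step uses $A-\mu\le2\sqrt A(\sqrt A-\sqrt\mu)$ and $\min(1,L)\lesssim1-e^{-L/2}$. Integrating over $u$ and $y$ and applying \eqref{eq:mink} gives
\[
J_w\lesssim\Fb(w)\,\E\int\bigl(h(y+wU)-h_w(y)\bigr)^2dy .
\]

\paragraph{Step 3: small radii}
Let $w<w_0$, so that $\mu_w=\pi$. Put $\Gamma=k*|\nabla h|^2$. By Cauchy--Schwarz, $|\nabla\pi|^2\le4\pi\Gamma$. Both $\pi$ and $\Gamma$ satisfy \eqref{eq:K}. Hence, for a constant $C$ depending only on $d$,
\[
\Bigl|\log\frac{\pi(y+z)}{\pi(y)}\Bigr|\le\gamma(y)|z|\quad\text{for }|z|\le w_0+2,\qquad\text{where }\gamma=\min\bigl(1,C\sqrt{\Gamma/\pi}\bigr).
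\]
On $\cS_w\triangle\{\Lambda_w>0\}$ we have
\[
\tfrac12\bigl||z|^2-w^2\bigr|\le\Bigl|\log\frac{\pi(y+z)}{\pi(y)}\Bigr|,\qquad|\Lambda_w(y,z)|\le\varphi(w)\,|\pi(y+z)-\pi(y)| .
\]
As $\log\pi$ is $1$-Lipschitz, the first inequality forces $|z|\le w+2$. It then forces $\bigl||z|-w\bigr|\le2\gamma(y)$. So $z$ lies in a shell of volume $\lesssim\gamma(y)$, and by the second inequality $|\Lambda_w|\lesssim\pi(y)\gamma(y)$. Therefore
\[
J_w\lesssim\int\pi\gamma^2\lesssim\int\Gamma=\int|\nabla h|^2 .
\]
Since $\Fb(w)\ge\Fb(w_0)$, Steps 2 and 3 together give $\E[J_W/\Fb(W)]\lesssim\cE(h)$.

\paragraph{Step 4: conclusion}
If $h=1$ on $\ball_r$ with $r\ge1$, then $\pi\gtrsim1$ on $\ball_r$. So \eqref{eq:blyth} and Lemma~\ref{lem:cutoff} prove Part 1 of Theorem~\ref{thm:size} for $r\ge r_0$. The case $1\le r<r_0$ follows from the case $r=r_0$, because the integrand is nonnegative and $G$ is nondecreasing.

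If the walk is recurrent, choose cutoffs $h^{(n)}$ that equal $1$ on $\ball_n$ and have $\cE(h^{(n)})\to0$. Then $\pi\to1$ and $\mu_w\to1$ pointwise, so $\Lambda_w\to\varphi(z)-\varphi(w)$, where $\varphi(\infty)=0$. This limit is nonzero when $|z|\ne w$. Fatou's lemma, applied to the second term of \eqref{eq:blyth}, yields
\[
\int_0^\infty\!\!\iint_{\cD_t\triangle\cS_{w(t)}}\bigl|\varphi(z)-\varphi(w(t))\bigr|\;dt=0 .
\]
So $\{T\le t\}$ and $\{S\le t\}$ differ by a null set for almost every $t$, and $T=S$ almost everywhere. All expected volumes then agree, so $S$ is volume-admissible.\qed

\subsection{Completing Theorem~\ref{thm:main}, and the Corollaries}\label{app:rest}

\paragraph{Sharpness and sphericity are necessary}
Let $S$ be equivariant. Since $s$ is not almost everywhere constant, some $b\in\cB$ has $v(b)>0$. Suppose $\E[s(Z)]<1$. Raising $s$ to $b$ on a small enough subset of $\{s<b\}$ of positive volume keeps the mean below $1$. This lowers $v(b)$ and increases no volume, so $S$ is not volume-admissible.

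Next, each set $\{s\le t\}$ either has finite volume or is all of $\R^d$. Let $s^*$ be the spherical rearrangement of $s$: the set $\{s^*\le t\}$ is the centered ball of the same volume, or $\R^d$. Then $s^*$ has the same volumes $v(b)$. Among sets of a given finite volume, the centered ball is, up to null sets, the unique one of largest standard normal probability. Integrating over $t$, we find $\E[s^*(Z)]<\E[s(Z)]\le1$ unless $s=s^*$ almost everywhere. So if $S$ is not spherical, we can improve $s^*$, and hence $s$, as in the previous paragraph. Theorem~\ref{thm:main} is proved.\qed

\paragraph{Proof of Corollary~\ref{cor:tail}}
By Lemma~\ref{lem:rw}(ii), the walk is recurrent if and only if $1/\Psi$ is not integrable at $0$. Near $0$ we always have $\Psi(\xi)\gtrsim|\xi|^2$, and finite variance gives $\Psi(\xi)\lesssim|\xi|^2$. This proves the first two claims.

If $q(z)\gtrsim|z|^{-d-a}$ for large $z$, then integrating over $1/2\le|\xi||z|\le1$ gives $\Psi(\xi)\gtrsim|\xi|^a$ near $0$. If $q(z)\lesssim|z|^{-d-a}$ for large $z$, then $\Psi(\xi)\le\int\min(2,|\xi|^2|z|^2)\,q(z)\,dz$ is at most of order $|\xi|^a$, $|\xi|^2\log(1/|\xi|)$ or $|\xi|^2$, according as $a<2$, $a=2$ or $a>2$. The remaining claims follow from Lemma~\ref{lem:rw}(ii).\qed

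\paragraph{Proof of Corollary~\ref{cor:width}}
Fix $c>2$. For large $r$, let $z$ solve $z+c(\log z)/z=r\pm1/r$, and put $\alpha=\Fb(z)$. Then $r^2/2=z^2/2+c\log z+O(1)$ and $\alpha\asymp z^{d-2}e^{-z^2/2}$. Hence
\[
\varphi(r)/\alpha\asymp r^{-d-(c-2)} .
\]
Suppose that $c<d+2$ and $c_\alpha\le c$ for all small $\alpha$. With the minus sign, $w_\alpha<r$ and so $s(r)\ge1/\alpha$. Thus $q(r)\gtrsim r^{-d-(c-2)}$, and the walk is transient by the one-sided bounds in the previous proof.

Suppose that $c>d+2$ and $c_\alpha\ge c$ for all small $\alpha$. With the plus sign, $s(r)<1/\alpha$. Thus $q(r)\lesssim r^{-d-(c-2)}$, and the walk is recurrent.

In Example~\ref{ex:cal}, the equation $s(w_\alpha)=1/\alpha$ gives $w_\alpha^2-z_\alpha^2=2(2+2\kappa)\log z_\alpha+O(1)$. So $c_\alpha\to2+2\kappa$, which can be any number above $2$.\qed

\section{Supporting Information for Section~\ref{sec:sd}}
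Here constants may depend on $d$ and $\Pi$. Write $p=\Pi*\varphi$ and $\ell(y)=\log(\varphi(0)/p(y))$. The density $p$ is continuous and positive, and $0\le\ell(y)\lesssim(1+|y|)^2$. Since
\[
\log S^\Pi_\theta(y)=|\theta-y|^2/2-\ell(y),
\]
the confidence sets of $S^\Pi$ have finite expected volume under every $\theta$.

\paragraph{Proof of Theorem~\ref{thm:sd}, Part 1}
For a small $\varepsilon\in(0,1]$ and a large $A_0\ge1$, put
\[
\tau(y,w)=\frac{\varepsilon}{A_0+w^2}\cdot\frac{y\,\one_{|y|\le1}}{p(y)} .
\]
For $A_0$ large, $|\tau|\le1$ and $\tau$ is $\frac12$-Lipschitz in $w$. So $w\mapsto w-|\theta-y+\tau(y,w)|$ is strictly increasing and has a unique zero $\omega(y,\theta)\ge0$. The set $\{\theta:\omega(y,\theta)\le w\}$ is the ball of radius $w$ around $y-\tau(y,w)$. Thus $T_\theta(y)=p(y)/\varphi(\omega(y,\theta))$ has confidence balls with the same radii as $S^\Pi$. With $\tau=\tau(y,\omega)$,
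\[
\E_\theta[T_\theta]=\int p(y)e^{D}dy,\qquad D=\frac{\omega^2-|\theta-y|^2}2=\tau\cdot(\theta-y)+\frac{|\tau|^2}2 .
\]

For $|y|>1$ we have $D=0$. Let $|y|\le1$ and $A=A_0+|\theta|^2$. The following estimates are uniform in $\theta$, $y$, $\varepsilon$ and $A_0$. Since $\bigl|\omega-|\theta|\bigr|\le2$, we have $A_0+\omega^2\asymp A$. Hence $\tau=O(\varepsilon/A)$ and $D=O(\varepsilon A^{-1/2})$. It follows that $\omega^2=|\theta|^2-2\theta\cdot y+O(1)$, and so
\[
\frac1{A_0+\omega^2}=\frac1A+\frac{2\theta\cdot y}{A^2}+O(A^{-2}).
\]
Therefore
\[
p(y)(e^D-1)=\varepsilon\Bigl(\frac{\theta\cdot y-|y|^2}A+\frac{2(\theta\cdot y)^2}{A^2}\Bigr)+O\Bigl(\frac\varepsilon{A^{3/2}}+\frac{\varepsilon^2}A\Bigr).
\]
Integrate over $\ball_1$, put $c_d=\int_{\ball_1}y_1^2\,dy$, and use $|\theta|^2\le A$. This gives
\[
\E_\theta[T_\theta]-1\le\frac\varepsilon A\Bigl(-c_d(d-2)+O\bigl(A_0^{-1/2}+\varepsilon\bigr)\Bigr).
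\]
For $d\ge3$, choose $\varepsilon$ and $A_0$ so that the bracket is at most $-c_d/2$. The risk is then below $1$ everywhere, and is bounded away from $1$ for $|\theta|\le1$. We may thus multiply $T_\theta$ by a constant greater than $1$ for $|\theta|\le1$ and still have an e-collection. This strictly lowers the expected volume for some $b$ and raises none.\qed

\paragraph{Proof of Theorem~\ref{thm:sd}, Part 2}
Let $T$ be no wider than $S^\Pi$, and let $\E$ denote expectation over $Y\sim p$. Put
\[
L=\log S^\Pi_\theta(Y),\qquad D=\log\bigl(T_\theta(Y)/S^\Pi_\theta(Y)\bigr),\qquad R=\sqrt{2L_+}.
\]
Then $\E[e^D]=\E_\theta[T_\theta]\le1$. Also $\bigl|R-|\theta|\bigr|\le N$, where $N=1+|Y|+\sqrt{2\ell(Y)}$ has a finite fourth moment.

For $n\ge3$, define the continuous nonincreasing function
\[
H(r)=\begin{cases}1,&r\le n,\\ 1-\log(r/n)/\log n,&n\le r\le n^2/e,\\ (n^2/(er))^3/\log n,&r\ge n^2/e.\end{cases}
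\]
Away from the two break points it satisfies
\begin{equation}\label{eq:H}
r|H'(r)|\le3H(r),\qquad|H'(r)|\le\frac{3\cdot\one_{r\ge n}}{r\log n}\min\bigl(1,(n^2/r)^3\bigr).
\end{equation}
Put $\pi=H(|\theta|)^2$, $g=H(R)^2$, and $\Phi(x)=\int_x^\infty H(\sqrt{2t_+})^2dt$. The function $\Phi$ is convex with $\Phi'(L)=-g$. For fixed $n$, it is bounded by a multiple of $(1+x_+)^{-2}+x_-$. Since $L\ge-N^2$, and $L\ge|\theta|^2/8$ for $|\theta|\ge2N$, the integral $\E\int\Phi(L)\,d\theta$ is at most a multiple of $\E[N^{d+2}]<\infty$.

Take the volume inequality at $b=e^t$, average it over $\Pi$, multiply by $H(\sqrt{2t_+})^2$, and integrate over $t\in\R$. This gives
\[
\E\int\Phi(L+D)\,d\theta\le\E\int\Phi(L)\,d\theta .
\]
Together with $\E[e^D]\le1$, it shows that $D$ is finite almost everywhere and that
\[
0\le\E\int\bigl(\pi(1-e^D)+\Phi(L)-\Phi(L+D)\bigr)d\theta .
\]
By convexity, the integrand is at most
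\[
\pi(1-e^D)+gD=J-g\,(e^{D'}-1-D'),
\]
where $D'=D+\log(\pi/g)$ and $J=\pi-g+g\log(g/\pi)\ge0$. Hence
\begin{equation}\label{eq:sd}
\E\int g\,(e^{D'}-1-D')\,d\theta\le\E\int J\,d\theta .
\end{equation}

We claim that the right side tends to $0$ as $n\to\infty$. If $|\theta|\ge2N$, then $R\in[|\theta|/2,2|\theta|]$, and $g\asymp\pi$ uniformly in $n$ by the first bound in \eqref{eq:H}. So
\[
J\lesssim(\sqrt g-\sqrt\pi)^2\le N^2\sup_{[|\theta|/2,\,2|\theta|]}|H'|^2 .
\]
By the second bound in \eqref{eq:H} and $d\le2$, this region contributes $O(\E[N^2]/\log n)$. If $|\theta|<2N$, then $J=0$ unless $3N>n$, and $J\le1+\log(1/\pi)\lesssim\log(2+N)$ by the first bound in \eqref{eq:H}. This region contributes $O(\E[N^d\log(2+N)\one_{3N>n}])$, which also tends to $0$.

As $n\to\infty$, we have $g\to1$ and $D'\to D$ pointwise. Fatou's lemma in \eqref{eq:sd} gives $\E\int(e^D-1-D)\,d\theta=0$. So $D=0$, that is, $T=S^\Pi$, almost everywhere.\qed

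\end{document}
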